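# A Converse of the Perceptron Convergence Theorem for On-line BP with Small Learning Rates and Arbitrary Pattern Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that, for small learning rates and generic inputs and initial weights, on-line BP converges finitely in every order only if the unlearned patterns are linearly separable in the gradient features of the initial network. Consequently, from generic unsaturated initial weights, no network of any size converges in every order on all training sets that two hidden units can separate. Exponentially many weights are needed for parities on slightly perturbed Boolean inputs. Constant rates are covered for analytic networks with linearly independent gradient components, including fully connected tanh networks of every depth. Square-summable rates are also covered for ReLU networks. The bad order and the bound on the rates depend on the initial weights.

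**Key words:** multilayer neural networks; on-line BP algorithms; finite convergence; linear separability; sign-rank.

**MSC(2020):** 68T07, 68Q32

## 1. Introduction

The perceptron convergence theorem [2, 3] guarantees that a single neuron learns every training set it can represent, after finitely many corrections and in any order of presentation. Minsky and Papert [4] asked whether multilayer networks have a comparable theorem. Gori and Maggini [5] stated one for on-line BP on linearly separable patterns. Shao, Wu and Yang [1] found an error in that proof and, extending [6], established finite convergence under positivity and boundedness assumptions on the weights. Later positive results assume linear separability either of the inputs [7] or of the gradient features of a wide network [9]. These theorems do not cover everything the network can represent.

The familiar negative results, such as [10] for parities, concern running time or gradient accuracy, and leave finite convergence open. The closest earlier converses concern approximate learning. Malach, Kamath, Abbe and Srebro [11] show that if approximate gradient descent succeeds from an unbiased initialization, then the tangent kernel has some advantage over guessing. Karchmer and Malach [12] deduce an average-case approximation by random features from distribution-free gradient learning. With independently sampled patterns, stochastic gradient descent can be much stronger than fixed features of comparable dimension [13, 14]. Harmful orders have been demonstrated experimentally [15].

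We show that, when every order is allowed and the learning rates are small, linear separability cannot be avoided. Under assumptions (A) or (B) of Section 3, we obtain three results.

- For generic inputs and initial weights, separability of the unlearned patterns in the initial gradient features is necessary for finite convergence. For centered networks with a large output gain it is also sufficient (Theorem 1).
- For every network, one finite sample of the function "$x_1>0$ and $x_2>0$" admits a nonconvergent order from nearly all unsaturated initial weights. For BP under (B), that order can be periodic (Theorem 2).
- The number of weights needed for a class of targets, on generic inputs and from unsaturated random initial weights, is the sign-rank of the class, up to a factor logarithmic in the size of the class (Theorem 3).

The negative statements place no limit on training time and use no complexity assumption. Apart from the periodic version, they cover a general class of correction rules, including the rule of [1].

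Section 2 fixes the notation. Section 3 proves the converse theorem, and Section 4 applies it. The Appendix verifies (B) for tanh networks.

## 2. Preliminaries

Collect all adjustable weights in a vector $\theta\in R^D$, and let $o(\theta,x)\in(-1,1)$ be the output for an input $x\in R^m$. A *rule* consists of $o$ and a correction direction $\Phi(\theta,x)\in R^D$. For a training set $\{\xi^q,d_q\}_{q=1}^Q\subset R^m\times\{\pm1\}$, write

$$o_q(\theta)=o(\theta,\xi^q),\qquad \Phi_q(\theta)=\Phi(\theta,\xi^q),\qquad F_q=(d_q-o_q)\Phi_q .$$

Fix a tolerance $\varepsilon\in(0,1)$. When pattern $q$ is presented, nothing happens if $|d_q-o_q|<\varepsilon$. Otherwise the weights receive a *correction*

$$\theta^{k+1}=\theta^k+\eta_kF_q(\theta^k),\qquad \eta_k>0. \tag{1}$$

As in [1], the index $k$ counts corrections only.

On-line BP for the squared error is the case $\Phi=\nabla o$, where $\nabla$ always refers to $\theta$. In [1] the output is $f(\sum_i v_if(W_i^Tx))$, the output weights have rate $\eta$, and $W_i$ has rate $\mu/v_i$. With $\mu/\eta$ fixed, this is also of the form (1): multiply the $W_i$ block of $\nabla o$ by $\mu/(\eta v_i)$, which cancels its factor $v_i$.

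An *order* is a sequence of presentations containing every pattern infinitely often. It leads to one of two cases.

**Case I.** There are finitely many corrections, after which every pattern is within tolerance. This is *finite convergence*.

**Case II.** There are infinitely many corrections.

Pattern $q$ is *active* at $\theta$ if $|d_q-o_q(\theta)|>\varepsilon$. We call $\theta$ *unsaturated* at $x$ if $|o(\theta,x)|<1-\varepsilon$. A pattern with such an input is active whatever its label. A tanh network with small output weights and small output bias is unsaturated at every input.

**Definition 1** *A set $J$ of patterns is $\Phi$-separable at $\theta$ if some $u\in R^D$ satisfies $d_qu^T\Phi_q(\theta)>0$ for all $q\in J$.*

If a vector $A$ separates the inputs, then $u=(A,\dots,A,0)$ shows that the rule of [1] has this property at every $\theta$.

**Definition 2** *An order is $r$-trapping if it gives Case II and $\|\theta^k-\theta^0\|\le r$ for all $k$. We say that the training from $\theta^0$*

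*(a) stalls at square-summable rates if, for every $r>0$, there is $c>0$ such that every rate sequence with $\sum\eta_k^2\le c$ admits an $r$-trapping order;*

*(b) stalls at constant rates if, for every $r>0$, there are $c>0$ and $T$ such that every constant rate $\eta\le c$ admits an $r$-trapping order in which any $T$ consecutive presentations include all the patterns;*

*(c) stalls periodically if, for every $r>0$, there are $c>0$ and positive integers $n_1,\dots,n_Q$ such that, for every constant $\eta\le c$, every order made of epochs presenting each pattern $q$ exactly $n_q$ times is $r$-trapping.*

Part (a) includes small multiples of $1/(k+1)$, whose sum diverges. In (c), the epochs may be identical or reshuffled at random.

## 3. A necessary condition for finite convergence

We use one of the following assumptions. "Almost every" refers to Lebesgue measure.

**(A).** For each $x$, the functions $o(\cdot,x)$ and $\Phi(\cdot,x)$ are real analytic on an open set whose complement has measure zero.

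**(B).** The functions $o$ and $\Phi$ are real analytic on $R^D\times R^m$, and for some $\theta$ the $D$ components of $\Phi(\theta,\cdot)$ are linearly independent.

Clearly (B) implies (A). BP on a ReLU network with biases and a tanh output satisfies (A), since for fixed $x$ and almost every $\theta$ no preactivation vanishes. BP on a fully connected tanh network satisfies (B), as shown in the Appendix.

Gordan's theorem states that finitely many vectors either lie in an open half-space bounded by a hyperplane through the origin, or have a nontrivial vanishing nonnegative combination, but not both. Since $d_q-o_q$ has the sign of $d_q$, the active patterns fail to be $\Phi$-separable at $\theta^0$ exactly when the first of the following conditions holds.

**(N1)** There are a nonempty set $I$ of patterns active at $\theta^0$ and numbers $\lambda_q>0$ with $\sum_{q\in I}\lambda_qF_q(\theta^0)=0$.

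**(N2)** In addition, the vectors $F_q(\theta^0)$, $q\in I$, span $R^D$.

**(N3)** In addition to both, $\Phi=\nabla o$ and $\sum_{q\in I}\lambda_q(d_q-o_q(\theta^0))\nabla^2o_q(\theta^0)=0$.

In Lemmas 1–3, $B$ is the closed ball of radius $r$ about $\theta^0$. It suffices to treat small $r$. We may therefore assume that the patterns of $I$ are active throughout $B$, and that all the $F_q$ are bounded by $R$ and $L$-Lipschitz there. Any order that keeps the weights in $B$ then gives Case II.

**Lemma 1** *Assume (A) and fix the inputs. For almost every $\theta^0$ and every labeling, (N1) implies that the training stalls at square-summable rates. Moreover, there is $c>0$ such that at any constant rate $\eta$ some order forces at least $\lfloor c/\eta^2\rfloor$ corrections.*

**Proof** On a connected component of the common domain of analyticity, each minor of $(\Phi_1,\dots,\Phi_Q)$ vanishes either identically or on a null set. Hence, for almost every $\theta^0$, every subfamily of the $\Phi_q$ has constant rank near $\theta^0$. Fix such a point.

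Choose $I$ minimal in (N1), and let $M(\theta)$ have columns $F_q(\theta)$, $q\in I$. The kernel of $M(\theta^0)$ is one-dimensional. Otherwise we could subtract a multiple of a second kernel vector from $\lambda$ and reduce its support. By constant rank, after decreasing $r$ there is a continuous $\lambda(\theta)$ on $B$ with

$$M(\theta)\lambda(\theta)=0,\qquad \sum_{q\in I}\lambda_q(\theta)=1,\qquad \lambda_q(\theta)\ge\lambda_*>0. \tag{2}$$

Let $\sum\eta_k^2\le c\le1$. Choose an infinite set $K$ of indices with $\sum_{k\in K}\eta_k\le\sqrt c$. We construct the order together with vectors $b^k\in R^I$, starting from $b^0=0$.

If $k\in K$, first present the next pattern of the cyclic list $1,\dots,Q,1,\dots$. If it causes a correction, call that correction *extra* and put $b^{k+1}=b^k$. In all other situations correction $k$ is *ordinary*: present a $q\in I$ for which $b^k_q$ is smallest, and put

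$$b^{k+1}=b^k+\eta_k(e_q-\lambda(\theta^k)),$$

where $e_q$ is the $q$th coordinate vector.

Suppose $\theta^0,\dots,\theta^n\in B$. The entries of $b^k$ sum to zero, so at an ordinary correction

$$(b^k)^T(e_q-\lambda)=-\sum_j\lambda_j(b_j^k-b_q^k)\le-\lambda_*\|b^k\|_\infty .$$

Since $\|e_q-\lambda\|^2\le2$, expanding $\|b^{k+1}\|^2$ and summing gives

$$\|b^n\|^2+2\lambda_*\sum_{\substack{k<n\\ k\ \mathrm{ordinary}}}\eta_k\|b^k\|_\infty\le2c. \tag{3}$$

Put $y^k=\theta^k-M(\theta^k)b^k$. At an ordinary correction, (2) gives $\theta^{k+1}-\theta^k=M(\theta^k)(b^{k+1}-b^k)$. Therefore

$$\|y^{k+1}-y^k\|=\|(M(\theta^k)-M(\theta^{k+1}))b^{k+1}\|\le C\eta_k(\|b^k\|_\infty+\eta_k).$$

At an extra correction, $\|y^{k+1}-y^k\|\le C\eta_k$, because $\|b^k\|\le\sqrt2$. Summing these bounds and using (3), we obtain

$$\|\theta^n-\theta^0\|\le\|y^n-y^0\|+\|M(\theta^n)b^n\|\le C'\sqrt c. \tag{4}$$

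The constants $C,C'$ do not depend on $n$, $c$ or the rates.

Choose $c$ so that $C'\sqrt c\le r/2$ and $R\sqrt c\le r/2$. If the earlier iterates are within $r/2$ of $\theta^0$, then $\theta^n\in B$, and (4) puts $\theta^n$ within $r/2$ as well. Thus the weights never leave $B$. Every pattern is presented infinitely often because $K$ is infinite.

For a constant rate, take $K$ empty and apply the same argument to the first $\lfloor c/\eta^2\rfloor$ corrections. □

The next lemma uses a greedy choice familiar from perceptron boundedness arguments (cf. [17]).

**Lemma 2** *If all $o_q$ and $\Phi_q$ are analytic near $\theta^0$ and (N2) holds, then the training stalls at constant rates.*

**Proof** If $u^TF_q(\theta^0)\ge0$ for all $q\in I$, then (N1) makes all these numbers zero, and (N2) gives $u=0$. By compactness there is $\rho>0$ with

$$\min_{q\in I}u^TF_q(\theta^0)\le-2\rho\|u\|\qquad(u\in R^D). \tag{5}$$

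Take $r\le\rho/L$ and

$$\eta\le\frac{\rho r}{2R^2}. \tag{6}$$

Since $R\ge2\rho$, we have $\eta R\le r/4$. Write $z=\theta-\theta^0$, and let $z'$ be its value after the next presentation.

If $\|z\|\le r/2$, present the next pattern of the cyclic list. Then $\|z'\|\le 3r/4$ and $\|z'\|^2\le r^2/4+2\eta Rr$.

If $\|z\|>r/2$, use (5) to present a $q\in I$ with $z^TF_q(\theta)\le-\rho\|z\|$. Then

$$\|z'\|^2\le\|z\|^2-\eta\rho r+\eta^2R^2\le\|z\|^2-\eta\rho r/2 .$$

So the weights stay in $B$, and at most $\lceil4R/\rho\rceil$ steps of the second kind occur in succession. We may take $T=Q(1+\lceil4R/\rho\rceil)$. □

Local minima have been constructed before by adapting real-valued targets to the derivatives of a network [16]. Here the targets are prescribed, and only the frequencies of the patterns are chosen.

**Lemma 3** *If all $o_q$ are analytic near $\theta^0$ and (N3) holds, then the training stalls periodically, and $\theta^0$ is a strict local minimum of*

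$$E_\lambda(\theta)=\frac12\sum_{q\in I}\lambda_q(d_q-o_q(\theta))^2 .$$

**Proof** Normalize $\sum\lambda_q=1$, and put $\lambda_q=0$ for $q\notin I$. At $\theta^0$ the gradient of $E_\lambda$ vanishes. Its Hessian is $\sum\lambda_q\nabla o_q\nabla o_q^T$, which is positive definite by (N2). This proves the second assertion. It also shows that, for small $r$ and some $\kappa>0$, the field $X=\sum\lambda_qF_q=-\nabla E_\lambda$ satisfies

$$z^TX(\theta)\le-\kappa\|z\|^2,\qquad z=\theta-\theta^0,\quad\theta\in B.$$

Choose positive integers $n_q$ with sum $T$ such that $R\sum_q|n_q/T-\lambda_q|\le\kappa r/8$. Put $h=\eta T$, and take $\eta$ so small that

$$hR\le r/4,\qquad hLR\le\kappa r/16,\qquad hR^2\le\kappa r^2/32 .$$

An epoch starting at $\theta$ with $\|z\|\le r/2$ stays in $B$, and its displacement $\Delta$ has norm at most $hR$. Every presentation from $I$ causes a correction. Whether or not the other presentations do, we have

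$$\|\Delta-hX(\theta)\|\le h(\kappa r/8+hLR)\le3h\kappa r/16 .$$

If $\|z\|\ge r/4$, it follows that $z^T\Delta\le-h\kappa r^2/64$, and hence $\|z+\Delta\|\le\|z\|$. If $\|z\|<r/4$, then $\|z+\Delta\|\le r/2$. In both cases the next epoch starts within $r/2$ of $\theta^0$. □

**Lemma 4** *Assume (B). For almost every $(\theta^0,\xi^1,\dots,\xi^Q)$, any $D$ or fewer of the vectors $\Phi_q(\theta^0)$ are linearly independent. For such a point and any labeling, every relation (N1) satisfies (N2).*

**Proof** Linearly independent functions admit evaluation points with nonzero determinant. So $\det(\Phi(\theta,x^1),\dots,\Phi(\theta,x^D))$ is a nonzero analytic function, and its zero set is null. Apply this to each choice of $D$ inputs. If $Q<D$, append auxiliary inputs and use Fubini's theorem. A linearly dependent subfamily must now have more than $D$ members, and therefore spans $R^D$. □

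For the sufficiency part of the theorem we use the centering and scaling of Chizat, Oyallon and Bach [8]. Given $o=\tanh a$, put

$$o^\alpha(\theta,x)=\tanh\big(\alpha[a(\theta,x)-a(\theta^0,x)]\big),\qquad\alpha>0. \tag{7}$$

**Theorem 1** *(i) Assume (A) and fix the inputs. For almost every $\theta^0$ and every labeling, if the active patterns are not $\Phi$-separable at $\theta^0$, then the training stalls at square-summable rates.*

*(ii) Assume (B). For almost every choice of $\theta^0$ and the inputs, and every labeling, the same hypothesis implies that the training stalls at constant rates.*

*(iii) Assume (B) for BP with $o=\tanh a$. For almost every choice of $\theta^0$ and the inputs, and every labeling, the following are equivalent:*

1. *The training set is $\nabla a$-separable at $\theta^0$.*
2. *For some $\alpha>0$, BP on the network (7) converges finitely from $\theta^0$ in every order, at every sufficiently small constant rate.*

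**Proof** Part (i) follows from Gordan's theorem and Lemma 1. Part (ii) follows in the same way from Lemmas 4 and 2.

For (iii), all patterns are active at $\theta^0$ in the network (7), and $\nabla o_q^\alpha(\theta^0)$ is a positive multiple of $\nabla o_q(\theta^0)$. If statement 1 fails, Lemmas 4 and 2 therefore rule out statement 2 for every $\alpha$.

Conversely, put $y_q(\theta)=d_q[a(\theta,\xi^q)-a(\theta^0,\xi^q)]$. Choose a unit vector $u$ and $\gamma>0$ with $u^T\nabla y_q(\theta^0)\ge5\gamma$ for all $q$. Choose $r$ so that $\|\nabla y_q(\theta)-\nabla y_q(\theta^0)\|\le\gamma$ whenever $\|\theta-\theta^0\|\le2r$. The point $w=\theta^0+ru$ then satisfies $y_q(w)\ge4\gamma r$.

Take $\alpha\ge\tanh^{-1}(1-\varepsilon)/(\gamma r)$. A correction on pattern $q$ requires $y_q(\theta)\le\gamma r$. It has the form $\theta'=\theta+\eta g\nabla y_q(\theta)$, where $g$ lies between positive constants $g_0$ and $g_1$ on the ball $\|\theta-w\|\le r$. On that ball,

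$$(w-\theta)^T\nabla y_q(\theta)\ge y_q(w)-y_q(\theta)-2\gamma r\ge\gamma r .$$

For small $\eta$ we obtain $\|\theta'-w\|^2\le\|\theta-w\|^2-\eta g_0\gamma r$. The weights stay in the ball, and there are at most $r/(\eta g_0\gamma)$ corrections. □

Cover's theorem [18] states that if any $D$ or fewer of $Q$ vectors in $R^D$ are independent, then exactly $2\sum_{j=0}^{D-1}\binom{Q-1}{j}$ labelings are separable by a hyperplane through the origin. This is therefore the exact number of labelings satisfying the conditions in (iii). In this sense BP has a capacity of two patterns per weight, whatever the architecture.

## 4. Training sets separable by small networks

Let $m\ge2$. Define $d(x)=1$ if $x_1>0$ and $x_2>0$, and $d(x)=-1$ otherwise. Let $S_N$ consist of the points of $[-1,1]^m$ with coordinates in $2^{-N}\mathbb Z$, labeled by $d$. These sets increase with $N$. With $h=2^{-N-1}$ and $K$ large, the network

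$$\tanh\big(K[\tanh K(x_1-h)+\tanh K(x_2-h)-1]\big)$$

fits $S_N$ within tolerance using two hidden units.

The next lemma adapts the idea of the And/Or theorem of [4] from polynomials to analytic functions.

**Lemma 5** *Let $G$ be a real analytic map from a cube $(-b,b)^m$, $0<b\le1$, to a Euclidean space, and let $E$ be the span of its values. Then there is a nonempty finite set of dyadic points $x^q$ in the cube, with numbers $\mu_q>0$, such that the $G(x^q)$ span $E$ and*

$$\sum_q\mu_qd(x^q)G(x^q)=0 .$$

**Proof** We first show that an analytic function $g$ on the cube with $dg\ge0$ is zero. By fixing the other coordinates, we may take $m=2$. If $g\not\equiv0$, write $g=x_2^j\tilde g$ near the origin, with $\tilde g(\cdot,0)\not\equiv0$. The zeros of $\tilde g(\cdot,0)$ are isolated, so $\tilde g(\pm t,0)\ne0$ for some small $t>0$. The function $g(t,\cdot)$ changes sign at $0$, so $j$ is odd. The function $g(-t,\cdot)$ does not, so $j$ is even. This is a contradiction.

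If $E=\{0\}$, any one dyadic point suffices. Otherwise, apply the preceding fact to $g=u^TG$ for each unit vector $u\in E$. It gives a point with $d(x)u^TG(x)<0$. Dyadic points are dense in each label class, so this point can be taken dyadic.

By compactness of the unit sphere of $E$, finitely many points $x^q$ serve for all $u$. The closed convex cone generated by the vectors $d(x^q)G(x^q)$ then lies in no half-space of $E$, and so equals $E$. In particular it contains $-\sum_qd(x^q)G(x^q)$, which gives the relation with all $\mu_q\ge1$. □

For BP we write $\Psi=(\nabla o,\nabla^2o)$. By symmetry of the Hessian, $\Psi$ takes values in a space of dimension $D(D+3)/2$.

**Theorem 2** *For almost every $\theta^0$ unsaturated at $x=0$, the following statements hold for the training set $S_N$ once $N$ is sufficiently large.*

*(a) Assume (A), and that $o(\theta,\cdot)$ and $\Phi(\theta,\cdot)$ are analytic near $x=0$ for almost every $\theta$. Then the training stalls at square-summable rates.*

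*(b) Under (B), it stalls at constant rates.*

*(c) For BP under (B), it stalls periodically, and $\theta^0$ is a strict local minimum of a weighted squared error on $S_N$.*

*If $\theta^0$ has a density and is unsaturated at $0$ with probability $\pi$, then for every $\delta>0$ a single set $S_N$ gives the corresponding conclusion with probability at least $\pi-\delta$.*

**Proof** Choose a cube about $0$ on which $\theta^0$ is unsaturated and $\Phi(\theta^0,\cdot)$ is analytic. Apply Lemma 5 to $G=\Phi(\theta^0,\cdot)$ in (a) and (b), and to $G=\Psi(\theta^0,\cdot)$ in (c). The resulting patterns are active, and belong to $S_N$ for all large $N$. With $\lambda_q=\mu_q/|d_q-o_q(\theta^0)|$ we obtain (N1), and in (c) also the identity in (N3).

Under (B), the determinant in the proof of Lemma 4 shows that the components of $\Phi(\theta^0,\cdot)$ are independent for almost every $\theta^0$. By analyticity they remain independent on the cube. The chosen vectors $\Phi_q(\theta^0)$ therefore span $R^D$, which is (N2). Lemmas 1–3 give (a)–(c).

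For each $N$, the conditions (N1)–(N3) are semialgebraic conditions on finitely many measurable functions of $\theta^0$. They define measurable sets that increase with $N$. Continuity of measure gives the last assertion. □

ReLU networks with biases satisfy the extra hypothesis in (a), because almost surely no preactivation vanishes at $x=0$.

In Theorem 2 the gap between the classes depends on the network. We next consider targets fixed in advance. Let $\mathcal C\subset\{\pm1\}^Q$ be a class of labelings. Its *sign-rank* $\sigma$ is the least dimension containing vectors $z_1,\dots,z_Q$ such that, for each $d\in\mathcal C$, some $u$ satisfies $d_qu^Tz_q>0$ for all $q$.

**Theorem 3** *Let $|\mathcal C|\ge3$. Suppose $\theta^0$ has a density, and let $\pi$ be the probability that it is unsaturated at all $Q$ inputs.*

*(a) Under (A), there is a labeling in $\mathcal C$ for which the training stalls at square-summable rates with probability at least*

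$$\pi-\frac{2D\ln|\mathcal C|}{\sigma}. \tag{8}$$

*(b) Under (B), for almost every choice of inputs, the same holds for stalling at constant rates.*

*(c) For BP under (B), for almost every choice of inputs, the same holds for periodic stalling, with $D(D+3)/2$ in place of $D$.*

**Proof** Let $G=\Phi$ in (a) and (b), and $G=\Psi$ in (c). Let $D'$ be the dimension of $G$. For $d\in\mathcal C$, let $p_d$ be the probability that the training set with labels $d$ is $G$-separable at $\theta^0$.

Suppose that $p_d>2D'\ln|\mathcal C|/\sigma$ for every $d$. Then $\sigma>2D'$, so $t=\lceil\sigma/(2D')\rceil$ satisfies $tD'<\sigma$. Draw $t$ independent initial vectors. The probability that some labeling is separable at none of them is at most $\sum_de^{-tp_d}<1$. Hence there are $\theta_1,\dots,\theta_t$ such that each labeling is separable at one of them. The vectors

$$z_q=(G(\theta_1,\xi^q),\dots,G(\theta_t,\xi^q))\in R^{tD'}$$

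then realize all of $\mathcal C$, contradicting $tD'<\sigma$.

Thus some $d$ has $p_d\le2D'\ln|\mathcal C|/\sigma$. With probability at least $\pi-p_d$, all patterns are active and they are not $G$-separable. Gordan's theorem gives (N1), together with the identity in (N3) when $G=\Psi$. In (b) and (c), Lemma 4 and Fubini's theorem give (N2). Lemmas 1–3 finish the proof. □

Under (B) and for generic inputs, suppose that $\pi\ge3/4$. Suppose also that, with probability at least $1/2$, each labeling is learned in every order at all small constant rates. Then (8) gives $D\ge\sigma/(8\ln|\mathcal C|)$.

Conversely, $\sigma$ weights suffice. Take a polynomial map $\phi$ with $\phi(\xi^q)=z_q\in R^\sigma$. The single neuron $\tanh(\theta^T\phi(x))$ then sees linearly separable patterns, so its on-line training converges finitely by [6].

**Corollary** *Take the inputs $\{\pm1\}^n$. In case (b), move them to generic positions at $\ell_1$-distance less than $1/2$. Under the hypotheses of Theorem 3(a) or (b), the corresponding stalling occurs with probability at least*

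- *$\pi-2nD\,2^{-n/2}$ for some parity function;*
- *$\pi-Dn^{-\Omega(\log n)}$ for some intersection of two majorities of literals.*

**Proof** Forster [19] proved that an $s\times s$ Hadamard matrix has sign-rank at least $\sqrt s$. The $2^n$ parities form such a matrix with $s=2^n$. Bun, Mande and Thaler [20, Corollary 1.2] proved that intersections of two majorities on $n$ bits have sign-rank $n^{\Theta(\log n)}$. This class has $\ln|\mathcal C|=O(n)$. Substitute these bounds in (8). □

A parity is computed by at most $n$ hidden threshold units, with thresholds between consecutive values of the sum of the relevant bits. An intersection of two majorities needs two units. Both representations tolerate the stated perturbation.

**Remark 1** The role of the tolerance: For small $r$, (2) and (5) show that the training set is not $\Phi$-separable anywhere in $B$. Consider BP with output $\tanh a$, where $a=V^TH+b$ and $H$ is the last hidden layer. The direction $u=(V,b,0)$ gives $u^T\Phi_q=a_q\tanh'(a_q)$, which would separate the set if every output had the correct sign. So these networks never even classify the training set correctly.

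**Remark 2** The size of the rates: The threshold (6) need not be exponentially small. On the unperturbed cube, suppose that $|o(\theta^0,x)|\le1-2\varepsilon$ and that the uniform average satisfies $\mathbb E\,\Phi\Phi^T\succeq\kappa I$ at $\theta^0$. Suppose also that, within distance $1$ of $\theta^0$, we have $\|\Phi\|\le R_0$ and both $o$ and $\Phi$ are $L_0$-Lipschitz.

By Parseval's identity, all but $4R_0^4/\kappa^2$ parities $\chi$ satisfy $\|\mathbb E\,\chi\Phi\|\le\kappa/(2R_0)$. For a unit vector $u$ we have $\mathbb E|u^T\Phi|\ge\kappa/R_0$. So for these parities the negative part of $\chi u^T\Phi$ has mean at least $\kappa/(4R_0)$. Thus (5) holds with $I$ the whole cube and $\rho=\varepsilon\kappa/(4R_0)$. The threshold (6) is then inverse polynomial in $R_0$, $L_0$, $1/\kappa$ and $1/\varepsilon$. We do not estimate $\kappa$ for particular networks.

**Remark 3** The independence in (B): It cannot be dropped from Theorem 1(ii). Take $\theta=(s,t)$, $\Phi=(1,s)$ and $o=\tanh((s^2/2-t)x)$, with one positive and one negative input labeled by their signs. These patterns are never $\Phi$-separable. Yet each correction increases $s^2/2-t$ by at least $\eta^2\varepsilon^2/2$, so the training ends after $O(\eta^{-2})$ corrections. The exponent in Lemma 1 is therefore sharp.

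**Remark 4** The choice of order: The training sets in Theorems 2 and 3 are fixed before $\theta^0$ is drawn, but the order, or the list of multiplicities $n_q$, is chosen afterwards. The proof of Lemma 3 shows that one list serves an open set of initial weights. We do not prove failure for a uniformly random order independent of the initial weights, or for large learning rates.

## Appendix: Assumption (B) for tanh networks

Let $o=\tanh a$, where $a$ is a fully connected network with any number of tanh hidden layers, a bias at every unit, and one affine output. Analyticity is clear. The required independence is closely related to Fefferman's uniqueness theorem [21]; we give a direct proof.

Choose all connection weights positive and linearly independent over $\mathbb Q$. Let $W_i$ and $b_i$ be the weights and biases of the layer that reads $x$. Let $\nabla'$ denote the gradient with respect to the parameters of all later layers. We claim that, for polynomials $p_i$ and a vector $u$, the identity

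$$\sum_ip_i(x)\frac{\partial a}{\partial b_i}+u^T\nabla'a\equiv0 \tag{9}$$

forces $p_i=0$ and $u=0$. Since $\partial a/\partial W_{ij}=x_j\,\partial a/\partial b_i$, the case of affine $p_i$ gives (B).

We use induction on the number of hidden layers. If there are none, then $\partial a/\partial b=1$ and the claim is immediate. Otherwise write $a(x)=\tilde a(H(x))$, with $H_i=\tanh(W_i^Tx+b_i)$, and write $p_i=\sum_\beta c_{i\beta}x^\beta$. Then (9) becomes $\sum_\beta x^\beta P_\beta(H(x))\equiv0$, where

$$P_\beta(H)=\sum_ic_{i\beta}(1-H_i^2)\frac{\partial\tilde a}{\partial H_i}+\mathbf 1_{\beta=0}\,u^T\nabla'\tilde a .$$

Each $P_\beta$ is analytic for all real $H$.

We first show that every $P_\beta$ vanishes identically. For almost every vector $v$ with positive entries, the numbers $s_i=W_i^Tv$ are positive and independent over $\mathbb Q$. On the line $x=tv$ we have

$$H_i=\frac{1-z_i}{1+z_i},\qquad z_i=e^{-2(s_it+b_i)}.$$

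For each $j$, expand $\sum_{|\beta|=j}v^\beta P_\beta$ in a power series in $z$ about $0$. For large $t$, the identity becomes an absolutely convergent series

$$\sum_\nu r_\nu(t)e^{-2(\nu\cdot s)t}=0,$$

where $\nu$ runs over multi-indices and the $r_\nu$ are polynomials of bounded degree. The exponents $\nu\cdot s$ are distinct, and only finitely many lie below any given bound. If some $r_\nu$ were nonzero, take the one with the smallest exponent and divide by its exponential. This would show that a nonzero polynomial tends to zero as $t\to\infty$.

Hence all the series coefficients vanish, and $\sum_{|\beta|=j}v^\beta P_\beta\equiv0$ by analyticity. This holds for almost every positive $v$, so every $P_\beta\equiv0$.

Now let $\tilde w_{ki}$ and $\tilde b_k$ be the parameters of the first layer of $\tilde a$. We have

$$\frac{\partial\tilde a}{\partial H_i}=\sum_k\tilde w_{ki}\frac{\partial\tilde a}{\partial\tilde b_k},\qquad \frac{\partial\tilde a}{\partial\tilde w_{ki}}=H_i\frac{\partial\tilde a}{\partial\tilde b_k}.$$

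So $P_\beta\equiv0$ is an identity of the form (9) for $\tilde a$. Its $k$th polynomial is $\sum_ic_{i\beta}\tilde w_{ki}(1-H_i^2)$, plus an affine function with coefficients taken from $u$ when $\beta=0$. By induction these polynomials vanish, as do the entries of $u$ belonging to later layers. The coefficients of $H_i^2$ give $c_{i\beta}=0$, and the affine parts then give $u=0$. This proves the claim.

Finally, consider the rule of [1] with $f=\tanh$ on inputs $(x,1)$. At the weights chosen above, with zero output bias, its components are nonzero constant multiples of distinct components of $\nabla o$. It therefore satisfies (B) as well.
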